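\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}
\begin{document}

\title{Time-Delayed Position Feedback with Arbitrarily Small Overestimation for Fully Actuated Euler-Lagrange Systems with Unknown Inertia Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper treats the overestimation-underestimation problem of adaptive-robust control for fully actuated systems with $n$ degrees of freedom and sampling interval $h$. The singular values of the inertia matrix lie in a known interval of ratio $\kappa$. Nothing else is known about this matrix, and no bound on the uncertain torque is given. For every $A>1$, a time-delayed controller is constructed which uses position samples only. If the motion starts on the reference, its torque never exceeds $A$ times the recent peak of the uncertainty, and the inertia-weighted tracking error is at most a constant times $h^2(1+\ln\kappa)^2$ times that peak at the sampling instants. This holds for every $h$ when the inertia is constant, and under a selection criterion on $h$ for nonlinear Euler-Lagrange dynamics. Two converse results are proved for constant inertia and large $\kappa$. First, no finite-dimensional linear time-invariant sampled controller keeps the error bounded with a given $A<\sqrt n$. Second, no deterministic sampled controller with a fixed factor $A$ improves the order $h^2\ln^2\kappa$. For one degree of freedom with measured velocity and $0<\ln A\le1$, the optimal error coefficient is asymptotic to $\frac{A}{2(A-1)}(\log_A\kappa)^2$.
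\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
\IEEEPARstart{A}{robust} controller which is not told the size of the uncertainty can err in two ways. If it overestimates, it applies more torque than the task requires. If it underestimates, the tracking error grows until the gain catches up. Adaptive-robust control aims to avoid both.

Time-Delayed Control (TDC) \cite{hsia}, \cite{youcef} reconstructs the uncertainty from the latest torque and acceleration by means of a nominal inertia matrix. Roy and Kar \cite{roy} combined TDC with derivatives computed from past positions and with an adaptive switching gain. Their aims were to dispense with uncertainty bounds, to remove overestimation and underestimation, and to relate the gains to the sampling interval. Their analysis assumes that the lumped uncertainty is bounded, and it does not compare the adapted gain with that uncertainty. Later work admits state-dependent bounds \cite{roy2}, \cite{gupta}, but the designer must still supply a suitable nominal inertia. Artificial delay has also been used for velocity-free funnel control \cite{paul}.

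In sliding mode control, overestimation has been reduced through thresholds \cite{plestan}, the equivalent control \cite{utkin} and barrier functions \cite{obeid}. These methods need the sliding variable, and hence the velocity. Moreover, guarantees obtained from unbounded continuous-time gains can be lost under sampling \cite{haimovich}, \cite{ovalle}.

Unknown inertia is a basic obstacle. The same acceleration may come from a small force on a light body or from a large force on a heavy one. With several degrees of freedom, both cases can occur at once, in unknown directions. This paper determines how close to the uncertainty the torque can nevertheless be kept, and what this costs in accuracy.

\subsection{Problem Definitions and Contributions}
Let $\kappa$ be the ratio of the known upper and lower bounds on the inertia. Overestimation is measured by the worst ratio $A$ of peak torque to peak uncertainty. Underestimation is measured by its effect, the worst normalized peak error $B$. Both include the transient and refer to motions which start on the reference (Definition \ref{def}).
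\begin{itemize}
\item \textit{\textbf{Problem 1:} Can TDC be tuned so that $A$ is close to one?}

For $n\ge2$ and large $\kappa$ it cannot. Theorem \ref{th:lin} excludes each $A<\sqrt n$ for all finite-dimensional linear time-invariant (LTI) sampled controllers, however large a finite error is accepted.

\item \textit{\textbf{Problem 2:} How much underestimation is unavoidable for a given $A$?}

Theorem \ref{th:low} gives $B\ge(\frac{A}{2(A-1)}-o(1))(\log_A\kappa)^2$ for every deterministic sampled controller. The constant is exact for $n=1$ and $\ln A\le1$ when the velocity is measured.

\item \textit{\textbf{Problem 3:} Can every $A>1$ be reached in every dimension, with the optimal order of error, from positions alone?}

The main result, Theorem \ref{th:main}, shows that it can. The unknown matrix may be ill-conditioned, and need not be symmetric or definite. No probing signal or excitation condition is used, and the constants are polynomial in $n$. Theorem \ref{th:el} carries the result to nonlinear dynamics for small $h$, without assuming that any closed-loop signal is bounded.
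\end{itemize}

\subsection{Organization}
Section II proves the two limitations, reviews the closest methods, and then presents and analyses the controller. Section III concludes. The Appendix establishes the exact scalar constant.

\subsection{Notations}
The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the largest absolute entry $|\cdot|_\infty$. The coordinate vectors are $\mathbf e_1,\dots,\mathbf e_n$. The sampling instants are $t_k=kh$. Sequences vanish at negative indices, $\zeta$ denotes the unit delay, and $\bar x_k=(x_{k-1}+x_{k-2})/2$. For $\mu>0$ and $\kappa\ge1$, $\mathcal M$ is the set of real $n\times n$ matrices with all singular values in $[\mu,\kappa\mu]$, and $L=1+\ln\kappa$.

\section{Controller Design}
\subsection{Time-Delayed Control: Revisited}
Consider the system
\begin{equation}\label{sys}
M(q)\ddot q+N(t,q,\dot q)=\tau,\qquad \tau(t)=\tau_k\ \text{ for }t_k\le t<t_{k+1},
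\end{equation}
with $q,\tau\in\mathbb R^n$. For a reference $q^d$, the error $e=q-q^d$ satisfies
\begin{equation}\label{err}
M\ddot e=\tau+d,\qquad d=-N-M\ddot q^d .
\end{equation}
The signal $d$ is the uncertainty. On the reference, $-d$ is the torque that exact tracking requires. Put
\begin{equation}\label{data}
y_k=e(t_k),\qquad a_k=\frac{y_k-2y_{k-1}+y_{k-2}}{h^2},\qquad w_k=K_1y_k+K_2\frac{y_k-y_{k-1}}{h}.
\end{equation}
A sampled form of TDC, with nominal inertia $\hat M$ and gains $K_1,K_2$, is
\begin{equation}\label{tdc}
\tau_k=-\hat Mw_k+(\bar\tau_k-\hat Ma_k).
\end{equation}
To interpret it, let $e(0)=\dot e(0)=0$ and extend $e,\tau,d$ by zero to $t<0$. The function $\psi_k(s)=h^{-2}\max\{0,h-|s-t_{k-1}|\}$ has integral one, and
\begin{equation}\label{hat}
a_k=\int\psi_k\ddot e\,ds,\qquad \bar\tau_k=\int\psi_k\tau\,ds .
\end{equation}
Hence, for constant $M$, the time-delayed estimate $Ma_k-\bar\tau_k$ is an average of $d$.

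\begin{definition}\label{def}
A sampled controller is a deterministic rule which chooses $\tau_k$ from the restriction of $e$ to $[0,t_k]$. It attains $(A,B)$ if, for every constant symmetric $M$ with $\mu I\le M\le\kappa\mu I$ and every bounded measurable $d$, the solution of $M\ddot e=\tau+d$ with $e(0)=\dot e(0)=0$ satisfies
\begin{equation}\label{AB}
\|\tau(t)\|\le AD,\qquad \|Me(t)\|\le Bh^2D\qquad(t\ge0),
\end{equation}
where $D=\esssup\|d\|$. The infimum of the attainable $B$ is denoted by $B_n^*(A,\kappa)$.
\end{definition}
The controller may depend on $A,n,h,\mu,\kappa$, but not on $M$ or $D$. By scaling, $B_n^*$ does not depend on $h$ or $\mu$.

An LTI controller will mean a finite-dimensional discrete-time LTI system, initially at rest, driven by samples of $e$ and $\dot e$. Examples are (\ref{tdc}), its versions with linear derivative filters, and digital PID control. If $d$ is constant on each sampling interval, such a controller gives
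\begin{equation}\label{G}
\tau=-G(\zeta)M^{-1}(\tau+d),
\end{equation}
where $G$ is a real rational matrix, independent of $M$, with $G(0)=0$.

\begin{theorem}\label{th:lin}
Let $n\ge2$ and $1<A<\sqrt n$. There is $\kappa_0(A,n)$ such that, for $\kappa>\kappa_0$, no LTI controller attains $(A,B)$ with a finite $B$.
\end{theorem}
\begin{proof}
Let $\mu=1$ and suppose that such a controller exists. For admissible $M$, put $S=(I+GM^{-1})^{-1}$ and $T=I-S=SGM^{-1}=\sum_{j\ge1}T_j\zeta^j$. Then $\tau=-Td$. By (\ref{AB}), the $T_j$ are absolutely summable and
\begin{equation}\label{l1}
\Big\|\sum_{j\ge1}T_jd_j\Big\|\le A\quad\text{whenever all }\|d_j\|\le1 .
\end{equation}
In particular, $\|T(\zeta)\|\le A$ and $\|S(\zeta)\|\le1+A$ on $[0,1]$. A constant $d$ gives a bounded error, so $S(1)=0$. Thus $G$ has a first pole $\zeta_*\in(0,1]$, and $\|G\|$ runs continuously from $0$ to $\infty$ on $[0,\zeta_*)$. On this interval,
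\begin{equation}\label{ret}
\|My+Gy\|\ge\|My\|/(1+A)\quad\text{for all $y$ and all admissible $M$}.
\end{equation}

\textit{Step 1: $G$ is well conditioned.} Put $\varepsilon=1/(2A+5)$. Let $\|y\|=1$ and $\gamma=\|Gy\|>0$, and suppose that $y^TGy<\varepsilon\gamma$. Define
\[
x=-Gy+2\varepsilon\gamma y,\qquad M=\frac{xx^T}{x^Ty}+\gamma(I-yy^T).
\]
Then $x^Ty>\varepsilon\gamma$, $(1-2\varepsilon)\gamma\le\|x\|\le2\gamma$, $My=x$, and $M$ is positive definite. By compactness, its spectrum lies in $[\gamma/\Gamma,\Gamma\gamma]$ for some $\Gamma=\Gamma(A,n)$. Also $\|My+Gy\|=2\varepsilon\gamma<\|x\|/(1+A)$, so by (\ref{ret}) $M$ is not admissible. Consequently, for $y\ne0$,
\begin{equation}\label{sector}
y^TGy\ge\varepsilon\|y\|\|Gy\|\quad\text{if}\quad\Gamma\le\|Gy\|/\|y\|\le\kappa/\Gamma .
\end{equation}
Let $\sigma$ and $g$ be the least and greatest singular values of $G$, with orthonormal right singular vectors $v_0,v_1$. Take $y=v_0+tv_1$, where $|t|=\varepsilon/2$ and $tv_0^TGv_1\le0$. Then $1\le\|y\|\le2$, $\|Gy\|\ge\varepsilon g/2$ and $y^TGy\le2\sigma+\varepsilon^2g/4$. So (\ref{sector}) gives
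\begin{equation}\label{cond}
\sigma\ge\varepsilon^2g/8\quad\text{if}\quad4\Gamma/\varepsilon\le g\le\kappa/\Gamma .
\end{equation}

\textit{Step 2: $n$ time scales.} Let $s=\kappa^{1/(2n)}\ge4\Gamma/\varepsilon$ and $M=\mathrm{diag}(1,s^2,\dots,s^{2n-2})$. Choose $0=\zeta_0<\zeta_1<\dots<\zeta_n<\zeta_*$ with $\|G(\zeta_l)\|=s^{2l-1}$ for $l\ge1$. For $x\in\mathrm{span}(\mathbf e_l,\dots,\mathbf e_n)$,
\[
\|T(\zeta_{l-1})x\|\le(1+A)\|x\|/s .
\]
For $x=G(\zeta_l)v$ with $v\in\mathrm{span}(\mathbf e_1,\dots,\mathbf e_l)$, the identity $SG=TM$ and (\ref{cond}) give
\[
\|x-T(\zeta_l)x\|\le As^{2l-2}\|v\|\le8A\|x\|/(\varepsilon^2s).
\]
These two subspaces have dimensions $n-l+1$ and $l$, so they share a unit vector $x_l$. The vector $p_l=(T(\zeta_l)-T(\zeta_{l-1}))x_l$ has norm at least $1-O(1/s)$, with a constant depending only on $A$.

For any choice of signs, the vectors $d_j=\sum_l\pm(\zeta_l^j-\zeta_{l-1}^j)x_l$ have norm at most one. Hence $\|\sum_l\pm p_l\|\le A$ by (\ref{l1}). Averaging the square over the signs gives $A^2\ge\sum_l\|p_l\|^2\ge n-O(1/s)$. This is impossible for large $\kappa$.
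\end{proof}

\subsection{The Price of Limited Overestimation}
Nonlinear controllers meet a different restriction. They may raise the torque only as fast as the data rule out a light plant.

\begin{theorem}\label{th:low}
Fix $n\ge1$ and $A>1$. As $\kappa\to\infty$,
\begin{equation}\label{lower}
B_n^*(A,\kappa)\ge\Big(\frac{A}{2(A-1)}-o(1)\Big)(\log_A\kappa)^2 .
\end{equation}
If $n=1$ and $\ln A\le1$, then $B_1^*(A,\kappa)\sim\frac{A}{2(A-1)}(\log_A\kappa)^2$, and samples of $e$ and $\dot e$ suffice to reach this value asymptotically.
\end{theorem}
\begin{proof}
Let $h=\mu=1$, and let a controller attain $(A,B)$. Present it with the record $e(t)=\frac12t^2\mathbf e_1$. Denote its responses by $\tau_j$, and put $U_j=\max_{i\le j}\|\tau_i\|$. The case $d=0$ shows that $U_0=0$.

Up to time $j$, this record is produced in closed loop by $M=I$, with $d=\mathbf e_1-\tau$ on $[0,j)$ and $d=0$ afterwards. Hence $U_j\le A(1+U_{j-1})$, and so $U_{k-1}\le A^k/(A-1)$. Take $\varepsilon=1/\ln\kappa$ and $k=\lfloor\log_A(\varepsilon(A-1)\kappa)\rfloor$. Then $U_{k-1}\le\varepsilon\kappa$.

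Up to time $k$, the record is also produced by $M=\kappa I$, with $d=\kappa\mathbf e_1-\tau$ on $[0,k)$ and $d=\kappa\mathbf e_1$ afterwards. Here $D\le(1+\varepsilon)\kappa$. At time $k$, the first coordinate has position $k^2/2$ and velocity $k$. Its later acceleration is at least $-\beta$, where $\beta=A(1+\varepsilon)-1$. It therefore reaches $\frac12k^2(1+1/\beta)$. Thus $B\ge Ak^2/(2\beta)$, which implies (\ref{lower}).

The scalar upper bound is proved in the Appendix.
\end{proof}

\begin{remark}
Adaptive laws usually keep a small positive floor on the gain. Additive constants in (\ref{AB}) do not affect (\ref{lower}), as is seen by multiplying the test record by a factor which tends to infinity. In particular, for fixed $h$, no sampled controller has finite $A$ and $B$ for all positive inertias.
\end{remark}

\subsection{Adaptive-Robust Control: Related Work}
The gain in \cite{plestan} rises while the sliding variable exceeds a threshold. In \cite{roy}, it rises while the norm of that variable exceeds its delayed value. Under sampling, however, an excessive gain can also make the error grow. The controller below raises its gain only when the data prove that the uncertainty is large for every admissible inertia.

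Several of its ingredients are known. The correction step and its counting argument come from Yakubovich's finitely convergent algorithms \cite{fomin}. Sokolov \cite{sokolov} used such inequalities with unknown disturbance bounds to optimize asymptotic performance. Restarting when a trial disturbance bound is refuted is used by Chen, Ghai, Hazan and Megretski \cite{chen}. The exchange of basis vectors is the approximate barycentric spanner of Awerbuch and Kleinberg \cite{awerbuch}.

The closest transient guarantees are in minimax adaptive control. For fully actuated linear systems with state feedback, \cite{chen} bounds the $\ell_2$ gain by a power, of order $n$, of the dimension times the parameter range. The state matrix is also unknown there, which makes exponential growth in $n$ unavoidable. Rantzer \cite{rantzer} solves a quadratic game for a class of fully actuated systems. Ho \cite{ho} finds the exact minimax peak for a scalar plant with an unknown pole and a known disturbance bound. These works do not keep the input within a prescribed factor of an unknown disturbance throughout the transient. The main new step below is to measure the error in a norm built from the observed accelerations. In that norm, all the adaptation steps together cost only a constant times $L$.

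\subsection{Certified-Gain Time-Delayed Control (C-TDC)}
Given $A>1$, select
\begin{gather}
\eta=\tfrac16\ln\min\{A,2\},\qquad J=\lfloor36n^2/\eta^2\rfloor+1,\qquad\theta=\frac1{C_0L},\qquad\lambda=1-\frac\theta2,\nonumber\\
\rho=1-\theta,\qquad\nu=\frac4{(1+\rho)^2}-1,\qquad K_1=\frac{\theta^2(1-\nu)}{h^2},\qquad K_2=\frac{2\rho^2\nu}{h}.\label{gains}
\end{gather}
The constant $C_0\ge2/\eta$ is fixed in Lemma \ref{lem:loop}. Thus $\eta<1/8$, $\theta\le\eta/2$ and $0<\nu\le2\theta$. Throughout this subsection, $C,C_0,C_1,C_2$ depend only on $n$ and $\eta$, and are bounded by polynomials in $n$ and $1/\eta$. The value of $C$ may change between occurrences.

The controller stores a gain $c>0$, an invertible matrix $Z$ and a matrix $X$. A subscript $k$ denotes the value at the end of step $k$. A \emph{restart} at step $k$ consists of two operations.
\begin{itemize}
\item Replace $c$ by $\max\{c,\mu\|a_k\|/3\}$, which is then $c_k$, and set $X=0$.
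\item While some $s$ in the set
\[
\mathcal S_k=\{\lambda^{k-i}a_i:\ i\le k\text{ is a restart}\}\cup\{c_k\mathbf e_l/(\kappa\mu):\ 1\le l\le n\}
\]
has $|(Z^{-1}s)_l|>2$ for some $l$, replace column $l$ of $Z$ by $s$.
\end{itemize}
Each replacement more than doubles $|\det Z|$, so the second operation terminates.

Let $k_0$ be the first index with $a_{k_0}\ne0$. Before it, $y_k=0$, and one sets $\tau_k=0$ and $c_k=0$. At $k_0$, set $c=\mu\|a_{k_0}\|/3$ and $Z=cI/(\kappa\mu)$, restart, and go to step 3) below. For $k>k_0$, all four steps are executed.
\begin{enumerate}
\item Multiply $c$ and $Z$ by $\lambda$, and put $x=Z^{-1}a_k$.
\item If $|x|_\infty>2$, restart. Otherwise, if $\|\hat M_{k-1}a_k-\bar\tau_k\|>(1+2\eta)c$, make the \emph{correction}
\begin{equation}\label{corr}
X\leftarrow X-\frac\eta{4n}ux^T,\qquad u=\frac{Xx-\bar\tau_k/c}{\|Xx-\bar\tau_k/c\|}.
\end{equation}
If this is the $J$-th correction since the last restart, multiply $c$ by $1+\eta$ and restart.
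\item Call $k$ an \emph{event} if a restart or a correction occurred. At an event, form $Y$ from a singular value decomposition of $X$ by raising all singular values below $\eta/(2\sqrt n)$ to that value. Otherwise keep $Y$. Put $\hat M_k=c_kY_kZ_k^{-1}$.
\item Apply
\begin{equation}\label{law}
\tau_k=\begin{cases}-\hat M_kw_k&\text{if $k$ is an event},\\ -\hat M_kw_k+(\bar\tau_k-\hat M_ka_k)&\text{otherwise}.\end{cases}
\end{equation}
\end{enumerate}
If $k$ is not an event, then $\hat M_k=\hat M_{k-1}$ and (\ref{law}) is the TDC law (\ref{tdc}). Just before a correction, $\|x\|\le2\sqrt n$ and $\|Y-X\|\le\eta/(2\sqrt n)$. Therefore
\begin{equation}\label{viol}
\|Xx-\bar\tau_k/c\|>1+\eta,
\end{equation}
and $u$ is well defined. Since at most $J$ corrections follow a restart,
\begin{equation}\label{Y}
\|Y_k\|\le J,\qquad\|Y_k^{-1}\|\le2\sqrt n/\eta .
\end{equation}

For $k\ge k_0$, let $\mathcal K_k$ be the convex hull of $\pm\mathcal S_k$, and let $|\cdot|_k$ be the norm with unit ball $\mathcal K_k$. Put $\ell_k=\ln(\lambda^{-k}c_k)$. The construction gives, by induction, the following properties.
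\begin{itemize}
\item[(P1)] $\ell_k$ is nondecreasing and changes only at restarts. Also $\lambda\mathcal K_{k-1}\subseteq\mathcal K_k$.
\item[(P2)] The columns of $Z_k$ lie in $\mathcal K_k$, and $|Z_k^{-1}v|_\infty\le2|v|_k$ for all $v$.
\item[(P3)] $\mathcal K_k$ lies between the Euclidean balls of radii $c_k/(\sqrt n\kappa\mu)$ and $3c_k/\mu$.
\item[(P4)] $|a_k|_k\le2n$, since either $k$ is a restart or $|Z_k^{-1}a_k|_\infty\le2$.
\end{itemize}
The next two lemmas hold for any input sequence $y$. No plant is involved.

\begin{lemma}\label{lem:count}
For $k_0\le j\le k$, let $\phi_{jk}=\min\{1,3\sqrt n\kappa\exp(\ell_j-\ell_k)\}$. Then
\[
\lambda^{k-j}|v|_k\le\phi_{jk}|v|_j\quad\text{for all }v,\qquad\sum_{\text{events }j\le k}\phi_{jk}\le CL,
\]
where $C$ does not depend on $C_0$.
\end{lemma}
\begin{proof}
The two entries of the minimum are supplied by (P1) and (P3), respectively. By (P2), (P3) and Hadamard's inequality, applied to $Z_k$ and to $c_kZ_k^{-1}/(\kappa\mu)$,
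\[
(2\sqrt n\kappa\mu)^{-n}\exp(n\ell_k)\le\lambda^{-nk}|\det Z_k|\le(3/\mu)^n\exp(n\ell_k).
\]
The middle term never decreases, and it at least doubles at a restart caused by $|x|_\infty>2$. Any other restart after $k_0$ raises $\ell$ by at least $\ln(1+\eta)$. The number of restarts in $(j,k]$ is therefore at most
\[
\frac{\ell_k-\ell_j}{\ln(1+\eta)}+\frac n{\ln2}\big(\ell_k-\ell_j+\ln(6\sqrt n\kappa)\big).
\]
Fewer than $J$ other events follow a restart before the next one. Hence, for $r\ge0$,
\begin{equation}\label{number}
\#\{\text{events }j\le k:\ \ell_k-\ell_j\le r\}\le C(L+r).
\end{equation}
Put $r_0=\ln(3\sqrt n\kappa)\le CL$. The events with $\ell_k-\ell_j\le r_0$ contribute at most $CL$ to the sum. For $i=0,1,\dots$, those with $r_0+i<\ell_k-\ell_j\le r_0+i+1$ contribute at most $C(L+i)\exp(-i)$. Summation over $i$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:loop}
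The constant $C_0$ can be chosen so that, for all $k\ge k_0$,
\[
\|\tau_k\|\le(1+3\eta)c_k,\qquad|y_k|_k\le Ch^2L^2 .
\]
\end{lemma}
\begin{proof}
Put $g_k=a_k-\hat M_k^{-1}\bar\tau_k$ if $k>k_0$ is not an event, and $g_k=0$ otherwise. Then $\tau_k=-\hat M_k(g_k+w_k)$. At a non-event, $Z_k^{-1}g_k=Y_k^{-1}(\hat M_ka_k-\bar\tau_k)/c_k$. The test in step 2), (\ref{Y}) and (P2) thus give
\begin{equation}\label{g}
|g_k|_k\le\sqrt n\|Z_k^{-1}g_k\|\le3n/\eta .
\end{equation}
Define $f$ by
\begin{equation}\label{loop}
a_k+\bar w_k=g_k-\bar g_k+f_k .
\end{equation}
All terms vanish for $k<k_0$. If $k>k_0$ and neither $k$ nor $k-1$ is an event, then $\hat M_k=\hat M_{k-1}=\hat M_{k-2}$. In that case $\hat M_k^{-1}\bar\tau_k=-\bar g_k-\bar w_k$, and so $f_k=0$.

Assume inductively that $|w_i|_i\le1$ for $k_0\le i<k$. By (P1), (P4) and (\ref{g}), $|f_j|_j\le C$ for $k_0\le j\le k$. If $j$ is not an event, then $\phi_{jk}=\phi_{j-1,k}$. Lemma \ref{lem:count} therefore gives
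\begin{equation}\label{f}
\sum_{j\le k}\lambda^{k-j}|f_j|_k\le CL .
\end{equation}

By (\ref{gains}), $w=P(\zeta)y/h^2$, where $P=\theta^2(1-\nu)+2\rho^2\nu(1-\zeta)$. Moreover,
\[
(1-\zeta)^2+\tfrac12(\zeta+\zeta^2)P=(1-\rho\zeta)^2(1-\nu\zeta),
\]
because these cubics have the same leading coefficient and agree at $0,1,-1$. With $R=(1-\rho\zeta)^{-1}$ and $V=(1-\nu\zeta)^{-1}$, equation (\ref{loop}) becomes
\begin{equation}\label{sol}
y/h^2=RV\xi,\qquad w=(PR)V\xi,\qquad\xi=(1-\zeta)R\,(1+\zeta/2)g+Rf .
\end{equation}
For a scalar series $H=\sum H_i\zeta^i$, put $[H]_1=\sum|H_i|\lambda^{-i}$ and $[H]_\infty=\sup|H_i|\lambda^{-i}$. Then $[HH']_p\le[H]_1[H']_p$ for $p=1,\infty$. By (P1), (\ref{g}) and (\ref{f}),
\[
|(Hg)_k|_k\le C[H]_1,\qquad|(Hf)_k|_k\le CL[H]_\infty .
\]
Since $\lambda-\rho=\theta/2$ and $(1-\zeta)R=1-\theta\zeta R$,
\[
[R]_\infty=1,\quad[R]_1\le\frac2\theta,\quad[(1-\zeta)R]_1\le3,\quad[PR]_1\le14\theta,\quad[V]_1\le2,\quad[1+\zeta/2]_1\le2 .
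\]
Substitution in (\ref{sol}) yields
\[
|w_k|_k\le C_1\theta L=C_1/C_0,\qquad|y_k|_k\le C_1h^2L/\theta=C_0C_1h^2L^2,
\]
with $C_1\ge1$ independent of $C_0$. Choose $C_0=2\sqrt nJC_1/\eta$. Then $|w_k|_k\le\eta/(2\sqrt nJ)\le1$, which closes the induction. Finally, (P2) and (\ref{Y}) give $\|\hat M_kw_k\|\le2\sqrt nJc_k|w_k|_k\le\eta c_k$. The other term of (\ref{law}), when present, has norm at most $(1+2\eta)c_k$.
\end{proof}

For a trial inertia $M$, the discounted peak of its time-delayed estimates is
\[
D_k(M)=\max_{0\le i\le k}\lambda^{k-i}\|Ma_i-\bar\tau_i\| .
\]
The main result compares the controller with all trial inertias at once.

\begin{theorem}\label{th:main}
Let $n\ge1$, $A>1$, $h,\mu>0$ and $\kappa\ge1$. For every input sequence $y$, every $k\ge0$ and every $M\in\mathcal M$, C-TDC satisfies
\begin{equation}\label{main}
c_k\le(1+\eta)D_k(M),\qquad\|\tau_k\|\le\exp(4\eta)D_k(M),\qquad\|My_k\|\le Ch^2L^2D_k(M).
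\end{equation}
In particular, it attains $(A,CL^2)$ from position samples alone. Hence, for fixed $n$ and $A$, $B_n^*(A,\kappa)$ is of exact order $\ln^2\kappa$ as $\kappa\to\infty$.
\end{theorem}
\begin{proof}
The bounds are trivial for $k<k_0$. Let $k\ge k_0$, and write $D_k=D_k(M)$ and $c'=\lambda c_{k-1}$. By Lemma \ref{lem:loop} and (P1), $\lambda^{k-i}\|\bar\tau_i\|\le(1+3\eta)\lambda^{-2}c'\le2c'$ for $i\le k$. Hence
\begin{equation}\label{Ma}
\lambda^{k-i}\|Ma_i\|\le D_k+2c'\qquad(i\le k).
\end{equation}
The first bound in (\ref{main}) is proved by induction. Since $D_k\ge\lambda D_{k-1}$, the induction hypothesis gives $c'\le(1+\eta)D_k$. The gain can rise above $c'$ in two ways.

\textbf{Case (i):} It is set to $\mu\|a_k\|/3$. By (\ref{Ma}), this is at most $(D_k+2c')/3\le(1+\eta)D_k$.

\textbf{Case (ii):} It is set to $(1+\eta)c'$ after $J$ corrections. It suffices to show that $c'<D_k$. Suppose that $c'\ge D_k$, and put $Z'=\lambda Z_{k-1}$ and $X^*=MZ'/c'$. The columns of $Z'$ lie in $\lambda\mathcal K_{k-1}$. By (\ref{Ma}) and $\|M\|\le\kappa\mu$, each column of $X^*$ has norm at most $3$. Thus $\|X^*\|_F^2\le9n$.

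A correction at a step $i$ since the last restart used $c=\lambda^{i-k}c'$ and $Z=\lambda^{i-k}Z'$. Its vector $x$ therefore satisfies
\[
\|X^*x-\bar\tau_i/c\|=\lambda^{k-i}\|Ma_i-\bar\tau_i\|/c'\le1 .
\]
Together with (\ref{viol}), this gives $u^T(X-X^*)x>\eta$. Since $\|x\|^2\le4n$, the update (\ref{corr}) lowers $\|X-X^*\|_F^2$ by at least
\[
2\frac\eta{4n}\eta-\Big(\frac\eta{4n}\Big)^24n=\frac{\eta^2}{4n}.
\]
The corrections began at $X=0$, so $J\eta^2/(4n)\le9n$. This contradicts the choice of $J$.

The first bound is proved. The second follows from Lemma \ref{lem:loop}, since $(1+3\eta)(1+\eta)\le\exp(4\eta)$. By (\ref{Ma}) and the first bound, $M$ maps $\mathcal K_k$ into the ball of radius $4D_k$. Lemma \ref{lem:loop} then gives the third.

In the setting of Definition \ref{def}, (\ref{hat}) gives $D_k(M)\le D$, and $\exp(4\eta)\le\min\{A,2\}$. So $\|M\ddot e\|\le3D$, and $Me$ differs from its linear interpolant by at most $3h^2D/8$. Thus $(A,CL^2)$ is attained. Theorem \ref{th:low} gives the matching order.
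\end{proof}

\begin{remark}
Classical TDC needs a known $\hat M$ with $\|I-M(q)^{-1}\hat M\|<1$ \cite{hsia}. For C-TDC, such a matrix need only exist. Suppose that $M(q)$ is symmetric, and that an unknown constant symmetric $M_0\in\mathcal M$ satisfies $\|I-M(q)^{-1}M_0\|\le\delta<1/A$. Start on the reference. As long as $\|d\|\le D$, (\ref{hat}) gives
\[
D_k(M_0)\le\delta\max_{j<k}\|\tau_j\|+(1+\delta)D .
\]
By induction, $D_k(M_0)\le(1+\delta)D/(1-A\delta)$ in (\ref{main}), however fast $M(q)$ varies. Every $\delta<1$ is covered by some $A>1$.
\end{remark}

The nonlinear system is now treated without any such restriction on the range of $M(q)$ within $\mathcal M$.

\begin{assumption}\label{as}
$M(q)$ is continuously differentiable and invertible. $N$ is measurable in $t$, continuous in $(q,\dot q)$, and bounded on bounded sets of $(q,\dot q)$ uniformly in $t$. The reference is twice continuously differentiable, and $q^d,\dot q^d,\ddot q^d$ are bounded.
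\end{assumption}
On the tube $\Omega=\{(t,q,\dot q):\|e\|\le1,\ \|\dot e\|\le1\}$ there are then constants $D,\omega$ and $m_*>0$ with
\[
\|d\|\le D,\qquad\|\dot MM^{-1}\|\le\omega,\qquad\|M^{-1}\|\le1/m_* .
\]
The controller does not use them. Define the recent peak of the uncertainty by
\[
d^*(t)=\esssup_{0\le s\le t}\ \exp\Big(-\frac{\theta(t-s)}{4h}\Big)\|d(s)\|,\qquad d^*(0)=0 .
\]
Its memory time is $4C_0hL$.

\begin{theorem}\label{th:el}
Let Assumption \ref{as} hold, let $M(q)\in\mathcal M$ on $\Omega$, and let $e(0)=\dot e(0)=0$. There is $C_2$, depending only on $n$ and $A$, such that if
\begin{equation}\label{crit}
h\le1,\qquad C_2hL\omega\le1,\qquad C_2hL^2D\le m_*,
\end{equation}
then every maximal solution of (\ref{sys}) under C-TDC is defined for all $t\ge0$, stays in $\Omega$, and satisfies
\begin{gather}
\|\tau(t)\|\le A\,d^*(t)\le AD,\qquad\|M(q(t_k))e(t_k)\|\le Ch^2L^2d^*(t_k),\label{el1}\\
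\|e(t)\|+h\|\dot e(t)\|\le Ch^2L^2D/m_* .\label{el2}
\end{gather}
\end{theorem}
\begin{proof}
Write $M_s=M(q(s))$, extended as a constant to $s<0$. Assume inductively that the solution lies in $\Omega$ on $[0,t_k]$ and that $\|\tau_j\|\le2d^*(t_j)$ for $0\le j<k$. By (\ref{err}) and (\ref{hat}), for $i\le k$,
\begin{equation}\label{drift}
M_{t_k}a_i-\bar\tau_i=\int\psi_i(s)\big[d+(M_{t_k}M_s^{-1}-I)(\tau+d)\big]ds .
\end{equation}
For $s$ in the support of $\psi_i$, put $E=\exp(\theta(t_k-s)/(4h))\ge1$. Almost everywhere,
\[
\lambda^{k-i}\le\exp(\theta)E^{-2},\qquad\|d(s)\|\le Ed^*(t_k),\qquad\|\tau(s)+d(s)\|\le4Ed^*(t_k).
\]
If $C_2\ge16C_0/\eta$, then $\omega h\le\eta\theta/16$. Gronwall's inequality and the concavity of $E\mapsto E^{\eta/4}$ give
\[
\|M_{t_k}M_s^{-1}-I\|\le\exp(\omega(t_k-s))-1\le E^{\eta/4}-1\le\eta E/4 .
\]
Hence (\ref{drift}) yields $D_k(M_{t_k})\le\exp(\theta)(1+\eta)d^*(t_k)$. Theorem \ref{th:main} now gives the second bound in (\ref{el1}), and
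\[
\|\tau_k\|\le\exp(5\eta+\theta)d^*(t_k)\le2d^*(t_k).
\]
For $t\in[t_k,t_{k+1})$, one has $d^*(t_k)\le\exp(\theta/4)d^*(t)$. Since $\theta\le\eta/2$, it follows that $\|\tau(t)\|\le\exp(6\eta)d^*(t)\le Ad^*(t)$.

While the solution is in $\Omega$, $\|\ddot e\|\le3D/m_*$. In particular, $\|\dot e(t_k)\|\le\|y_k-y_{k-1}\|/h+3hD/m_*$. The bounds on $y_k$ and $y_{k-1}$ then give (\ref{el2}) on $[t_k,t_{k+1}]$, up to any exit from $\Omega$, with $C$ independent of $k$ and $C_2$. For $C_2\ge2C$, (\ref{crit}) and (\ref{el2}) imply $\|e\|,\|\dot e\|\le1/2$. So no exit occurs, the solution continues to $t_{k+1}$, and the induction is complete.
\end{proof}

Since $\kappa$ enters only through $L$, very wide inertia bounds can be built into the controller.

\begin{corollary}
Fix $n$ and $A>1$, and use $\mu=h$ and $\kappa=h^{-2}$ with $h<1$. Apply zero torque on $[0,h)$, and run C-TDC with the reference
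\[
q^d(t)+\chi(t)\big(e(0)+t\,(e(h)-e(0))/h\big),
\]
where $\chi$ is a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Under Assumption \ref{as}, for any bounded set of initial states and all sufficiently small $h$, the state and torque are bounded uniformly in $h$. Moreover, $\|\tau\|\le Ad^*$, with $d$ formed from the new reference, and
\[
\sup_{t\ge2}\|q(t)-q^d(t)\|=O\big(h^2\ln^2(1/h)\big).
\]
\end{corollary}
\begin{proof}
For small $h$, the free motion on $[0,h]$ has uniformly bounded velocity and acceleration. The new references and their first two derivatives are therefore uniformly bounded. So are $D$, $\omega$, $1/m_*$ and $\|M\|$ on their tubes. Hence $M(q)\in\mathcal M$ and (\ref{crit}) hold for small $h$. The new error has $y_0=y_1=0$, and its derivative is $O(h)$ on $[0,h]$. Thus $\tau_0=\tau_1=0$ and the terms $i=0,1$ of $D_k$ vanish. Identity (\ref{drift}) holds for $i\ge2$, and the induction of Theorem \ref{th:el} runs from $k=1$.
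\end{proof}

\begin{remark}
A stored sample inside the inner ball of (P3) can be discarded, so by (\ref{number}) at most $CL$ samples are kept. Position noise of size $\delta$ adds at most $4\|M\|\delta/h^2$ to the bound on $D_k(M)$ obtained from (\ref{hat}); no optimality with respect to noise is claimed. The constants of C-TDC are large and have not been optimized.
\end{remark}

\section{Conclusion}
For fully actuated systems started on the reference, with inertia known within a ratio $\kappa$, position samples suffice to keep the torque within any factor $A>1$ of the recent peak of the uncertainty. For nonlinear dynamics, this is proved under the sampling criterion (\ref{crit}). LTI controllers cannot reach a given factor below $\sqrt n$ when $\kappa$ is large. For fixed $A$, the error caused by underestimation cannot be removed by any deterministic sampled controller, and its optimal order is $h^2\ln^2\kappa$. The leading constant is determined for $n=1$ with measured velocity and $\ln A\le1$, and remains open in the other cases.

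\appendices
\section{Proof of the Scalar Upper Bound in Theorem \ref{th:low}}
The notation introduced here is local. Let $h=\mu=1$, and let the true inertia be $m\in[1,\kappa]$. Put
\[
\ell=\log_A\kappa,\qquad\Lambda=\ell+1+\frac1{\ln A},\qquad\varepsilon=\ell^{-1/2},\qquad T=\frac{4\Lambda+16}\varepsilon,\qquad\beta=A-1-\varepsilon,
\]
with $\kappa$ so large that $\varepsilon\le1$ and $\beta>0$. Define
\[
v_k=\dot e(k),\qquad b_k=v_{k+1}-v_k,\qquad r_k=y_{k+1}-y_k-v_k-b_k/2,\qquad s_k=v_k+y_k/T .
\]
With $\sgn0=1$ and $c_0=0$, the controller is
\begin{equation}\label{scalar}
\tau_k=-Ac_k\sgn s_k,\qquad c_k=\min_{1\le m'\le\kappa}\ \max_{0\le j<k}\ \max\{|m'b_j-\tau_j|,\ 4m'|r_j|\}.
\end{equation}
One has $mb_j-\tau_j=\int_0^1d(j+t)\,dt$ and $mr_j=\int_0^1(\frac12-t)d(j+t)\,dt$. Hence $c_k$ is nondecreasing, $c_k\le D$ and $|\tau_k|\le AD$. The case $D=0$ is trivial. By positive homogeneity, assume that $D=m$. It remains to bound $|e|$.

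\textit{Step 1: the gain grows or the error is braked.} Put $z_k=b_k\sgn s_k$, so that $|m'b_k-\tau_k|=|m'z_k+Ac_k|$. Define the nondecreasing sequence
\[
\alpha_k=\max\Big\{\frac{c_{k+1}}\kappa,\ \max_{j\le k}\max\Big\{z_j,\frac{|b_j|}{1+A},4|r_j|\Big\}\Big\}.
\]
If $m'$ gives the value $E$ in the minimization for $c_{k+1}$, then $E\ge c_{k+1}$, and a check of each entry shows that $m'\alpha_k\le E$. Applying this to $m$ and to a minimizer $m_k$ gives
\[
\alpha_k\le1,\qquad\alpha_k\le m_k\alpha_k\le c_{k+1}\le\kappa\alpha_k .
\]
While $\alpha_k=0$, the sampled state and the gain remain zero. After a shift of time, it may be assumed that $\alpha_0>0$. Put $\gamma_0=1$ and $\gamma_k=\min\{1,\log_A(c_{k+1}/c_k)\}$. Then
\begin{equation}\label{z}
z_k\le\alpha_k\big(A\gamma_k-(A-1)\big).
\end{equation}
For $\gamma_k=1$, this is just $z_k\le\alpha_k$. For $\gamma_k<1$, one has $m_kz_k\le c_{k+1}-Ac_k<0$, whence $z_k\le\alpha_k(1-A^{1-\gamma_k})$. Since $\ln A\le1$, $A^{1-\gamma_k}\ge A(1-\gamma_k)$, and (\ref{z}) follows.

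\textit{Step 2: total growth.} Put $x_k=\log_Ac_{k+1}$, so that $x_k\le\ell+\log_A\alpha_k\le\ell$. The intervals $(x_j-\gamma_j,x_j]$ are disjoint and have length at most one. For $x$ in the $j$-th interval and $j\le k$, $\alpha_j\le\min\{\alpha_k,A^{x+1}\}$. Therefore
\[
W_k:=\sum_{j\le k}\alpha_j\gamma_j\le\int_{-\infty}^{x_k}\min\{\alpha_k,A^{x+1}\}dx\le\Lambda\alpha_k .
\]
With $F(x)=\int_{-\infty}^x\min\{1,A^{u+1}\}du$, one also has $W_k\le F(x_k)$. Hence
\begin{equation}\label{area}
\sum_k\gamma_kW_k\le\int_{-\infty}^\ell F(x+1)\,dx=\tfrac12\ell^2+O(\ell).
\end{equation}

\textit{Step 3: comparison.} Let $\sigma_0=0$ and $\sigma_{k+1}=\max\{0,\sigma_k+\alpha_k(A\gamma_k-\beta)\}$. Since $A\gamma_k-\beta\le(1+\varepsilon)\gamma_k$, one has $\sigma_{k+1}\le(1+\varepsilon)W_k$. It is claimed that
\begin{equation}\label{s}
|s_k|\le\sigma_k+5\alpha_k .
\end{equation}
This holds at $k=0$. If it holds up to $k$, then $|s_j|\le(2\Lambda+5)\alpha_k$ for $j\le k$. Also
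\begin{equation}\label{y}
y_{j+1}=(1-1/T)y_j+s_j+(b_j/2+r_j),\qquad|b_j/2+r_j|\le3\alpha_j .
\end{equation}
Thus $|y_k|\le T(2\Lambda+8)\alpha_k$ and $|y_{k+1}-y_k|\le(4\Lambda+16)\alpha_k=\varepsilon T\alpha_k$. By (\ref{z}) and $1+A+\varepsilon\le5$,
\[
|s_{k+1}|\le\max\{|s_k|+z_k,\ |b_k|\}+\varepsilon\alpha_k\le\sigma_{k+1}+5\alpha_k,
\]
which proves (\ref{s}).

\textit{Step 4: summation.} The recursion for $\sigma$ gives
\[
\sigma_{k+1}^2-\sigma_k^2\le2\sigma_{k+1}(\sigma_{k+1}-\sigma_k)=2\alpha_k\sigma_{k+1}(A\gamma_k-\beta).
\]
Divide by $\alpha_k$ and sum from $k=0$. Every partial sum on the left is nonnegative, because $\sigma_0=0$ and $1/\alpha_k$ is nonincreasing. By (\ref{area}),
\[
\beta\sum_k\sigma_{k+1}\le A\sum_k\gamma_k\sigma_{k+1}\le A(1+\varepsilon)\big(\tfrac12\ell^2+O(\ell)\big).
\]
By (\ref{s}) and (\ref{y}), $|y_k|\le\sum_j\sigma_j+8T$. Between samples, $|e|$ exceeds this bound by at most $(1+A)/8$. Since $D=m$,
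\[
|me(t)|\le\Big(\frac A{2(A-1)}\ell^2+O(\ell^{3/2})\Big)D\qquad(t\ge0),
\]
where the implied constant depends only on $A$. \hfill$\square$

\end{document}
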